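# Sharp bounds for regression in the copula setting via a symmetry argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\mathbf X,Y)$ be a random vector whose coordinates are uniformly distributed on $[0,1]$. Kaiser and Trutschnig showed that $\mathbb E(Y\mid\mathbf X)$ deviates from $\frac12$ by at least $a\in[0,\frac12]$ with probability at most $\min\{1,2-4a\}$, and that this value is attained for every dimension and every copula of the covariates. Their proof uses convex order, decreasing rearrangements, the Hardy–Littlewood–Pólya theorem and an isomorphism of measure spaces. We derive the inequality, in all dimensions at once, from the fact that of two independent observations one has the larger response. The same fact identifies the extremal copulas for $a\geq\frac14$ and yields the sharp bounds for quantile regression.

*Keywords:* copulas, regression, quantiles, symmetry

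*2020 MSC:* 60E15, 62H05

## 1. Introduction

Mean and quantile regression describe a response $Y$ through its conditional distribution given covariates $\mathbf X$. If the distribution function of $(\mathbf X,Y)$ is a copula, these conditional distributions average to the uniform distribution, so only a limited share of them can be concentrated near $0$ or $1$. Kaiser and Trutschnig [4] quantified this restriction. Their main result on mean regression [4, Theorem 12 and Corollary 14] is the inequality

$$
\mathbb P\left(\left|\mathbb E(Y\mid \mathbf X)-\tfrac12\right|\ge a\right)\le\min\{1,2-4a\},\qquad a\in[0,\tfrac12], \tag{1}
$$

together with its sharpness for every $a$ and every prescribed copula of $\mathbf X$. They treat a single covariate by passing from Jensen's inequality to an inequality for decreasing rearrangements, using the Hardy–Littlewood–Pólya theorem. Several covariates are then reduced to one by the isomorphism theorem for measure spaces.

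The one-sided version of (1) is older. It is the factor $2$ for averaged and posterior predictive $p$-values, due to Rüschendorf [9] and Meng [8] (see also [11, Theorem 3.1 and Proposition 5.1]). The shortest derivation we know of in the literature combines the inequalities of Jensen and Markov for an optimally chosen convex test function. This is the proof of Fresen [3, Proposition 2], which follows work of Kemperman and Pinelis.

The purpose of this note is to prove (1) with no convexity, rearrangement or optimization. We draw two independent observations and note that *if both belong to a given event, then so does the one with the larger response*. Taking probabilities in this statement gives the bound.

The counting idea is classical. It is the easy half of Landau's theorem on tournaments [6], whose continuous form is given by Thörnblad [10, Section 1.2], and it accounts for the factor $2$ in the coverage guarantee of the jackknife+ [1] (see also [12]). Writing a conditional mean of a uniform variable as the probability of exceeding an independent copy is also known [11, Section 4.2]. Our contribution is the observation that these two ideas prove (1) directly, and that they also give the quantile bounds of [4, Theorem 19]. None of the results just mentioned is used in the proofs. The results of [4] on metrics and estimation are not considered here.

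Section 2 fixes notation. Section 3 contains the proof of (1), its sharpness, the equality cases and a comparison with the earlier arguments. Section 4 treats quantile regression.

## 2. Notation and Preliminaries

We mostly use the notation of [4]. Let $\mathbb I=[0,1]$ and $d\ge2$. The word *uniform* means uniformly distributed on $\mathbb I$, unless another interval is named. For a $(d-1)$-dimensional copula $A$ with associated probability measure $\mu_A$, let $\mathcal C^d_A$ be the set of $d$-dimensional copulas whose first $d-1$ coordinates have copula $A$. For $d=2$, the measure $\mu_A$ is Lebesgue measure on $\mathbb I$ and $\mathcal C^2_A$ consists of all bivariate copulas. Thus $(\mathbf X,Y)\sim C$ for some $C\in\mathcal C_A^d$ exactly when $\mathbf X\sim A$ and $Y$ is uniform.

For $(\mathbf X,Y)\sim C$, let $K_C(\mathbf x,\cdot)$ be a regular conditional distribution of $Y$ given $\mathbf X=\mathbf x$ (see [2, 5] for background). The mean and quantile regression functions are

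$$
r_C(\mathbf x)=\int_{\mathbb I}y\,K_C(\mathbf x,\mathrm dy),\qquad 
Q^\tau_C(\mathbf x)=\inf\{y\in\mathbb I:K_C(\mathbf x,[0,y])\ge\tau\},\quad\tau\in(0,1].
$$

Both are unique up to $\mu_A$-null sets. All we need about $r_C$ is the defining property of conditional expectation,

$$
\mathbb E(Y\mathbf 1_E)=\mathbb E\big(r_C(\mathbf X)\mathbf 1_E\big)\qquad\text{for every }E\in\sigma(\mathbf X). \tag{2}
$$

The left-hand side of (1) is denoted by

$$
\overline m_C(a):=\mu_A\left(\left\{\mathbf x\in\mathbb I^{d-1}:\left|r_C(\mathbf x)-\tfrac12\right|\ge a\right\}\right).
$$

## 3. Mean Regression

### 3.1. The best-possible bound for the mass of large deviations

We begin with the statement about two observations.

**Lemma 1.** *Let $Y$ be a uniform random variable on $(\Omega,\mathcal A,\mathbb P)$. Then every $E\in\mathcal A$ satisfies*

$$
\mathbb P(E)^2\le 2\,\mathbb E(Y\mathbf 1_E).
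$$

*Proof.* The square $E\times E$ is covered by

$$
G:=\{(\omega,\omega')\in E\times\Omega:\ Y(\omega')\le Y(\omega)\}
$$

and its mirror image under $(\omega,\omega')\mapsto(\omega',\omega)$. The section of $G$ at $\omega\in E$ has probability $Y(\omega)$, so each of the two covering sets has $\mathbb P\otimes\mathbb P$-measure $\mathbb E(Y\mathbf 1_E)$. ∎

Inequality (1) follows by taking for $E$ a level set of the regression function.

**Theorem 2** ([4, Theorem 12]). *Let $d\ge2$, let $A$ be a $(d-1)$-dimensional copula and let $C\in\mathcal C^d_A$. Then*

$$
\overline m_C(a)\le\min\{1,2-4a\}\qquad\text{for all }a\in[0,\tfrac12].
$$

*Proof.* Let $(\mathbf X,Y)\sim C$ and $E:=\{r_C(\mathbf X)\le\frac12-a\}$. By Lemma 1 and (2),

$$
\mathbb P(E)^2\le2\,\mathbb E(Y\mathbf 1_E)=2\,\mathbb E\big(r_C(\mathbf X)\mathbf 1_E\big)\le(1-2a)\,\mathbb P(E), \tag{3}
$$

so $\mathbb P(E)\le1-2a$. The same argument for the uniform variable $1-Y$ gives $\mathbb P(r_C(\mathbf X)\ge\frac12+a)\le1-2a$. Adding the two bounds yields $\overline m_C(a)\le 2-4a$, and $\overline m_C(a)\le1$ is trivial. ∎

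For sharpness, one variant of the ordinal sum in [4, Example 13] covers all values of $a$.

**Example 3.** Given $A$ and $a\in[0,\frac12]$, put $b:=\min\{\frac12,1-2a\}$. Take $\mathbf X\sim A$ and an independent uniform variable $U$, and set

$$
Y:=\begin{cases}bU&\text{if }X_1<b,\\ X_1&\text{if }b\le X_1\le1-b,\\ 1-bU&\text{if }X_1>1-b.\end{cases}
$$

Given that $X_1$ lies in one of these three intervals (of positive length), $Y$ is uniform on the same interval. Hence $Y$ is uniform, and $(\mathbf X,Y)\sim C$ for some $C\in\mathcal C^d_A$. On the two outer intervals $r_C$ equals $\frac b2$ and $1-\frac b2$, respectively, so there $|r_C-\frac12|=\frac{1-b}2\ge a$. Therefore $\overline m_C(a)\ge2b=\min\{1,2-4a\}$.

This proves the result in its full form.

**Corollary 4** ([4, Corollary 14]). *For all $d\ge2$, all $(d-1)$-dimensional copulas $A$ and all $a\in[0,\frac12]$,*

$$
\max_{C\in\mathcal C^d_A}\overline m_C(a)=\min\{1,2-4a\}.
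$$

### 3.2. Extremal copulas and relation to other proofs

Nothing in this subsection is needed for Corollary 4. We first show that the covering in Lemma 1 also determines when the bound $2-4a$ is attained. For $a<\frac14$ it exceeds $1$, and for $a=\frac12$ every copula attains it, so only the following range is of interest.

**Proposition 5.** *Let $a\in[\frac14,\frac12)$, $b:=1-2a$ and $(\mathbf X,Y)\sim C\in\mathcal C^d_A$. Then $\overline m_C(a)=2-4a$ if and only if, almost surely,*

$$
r_C(\mathbf X)=\tfrac b2\ \text{ on }\{Y\le b\}\qquad\text{and}\qquad r_C(\mathbf X)=1-\tfrac b2\ \text{ on }\{Y\ge1-b\}.
$$

*Proof.* The condition implies $\overline m_C(a)\ge2b=2-4a$, so it is sufficient by Theorem 2.

Conversely, let $\overline m_C(a)=2b$. Then both events in the proof of Theorem 2 have probability $b$. In particular this holds for $E=\{r_C(\mathbf X)\le\frac b2\}$, so the events

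$$
E_1:=E\setminus\{Y\le b\},\qquad E_2:=\{Y\le b\}\setminus E
$$

have the same probability $\varepsilon$. The rectangle $E_1\times E_2$ is contained in $G$ and disjoint from $E\times E$. Hence (3) improves to

$$
b^2+\varepsilon^2\le2\,\mathbb E\big(r_C(\mathbf X)\mathbf 1_E\big)\le b^2 .
$$

Thus $\varepsilon=0$, that is, $E=\{Y\le b\}$ up to a null set. Equality in the last step forces $r_C(\mathbf X)=\frac b2$ almost surely on $E$. Replacing $Y$ by $1-Y$ gives the other half of the condition. ∎

**Remark 6** (comparison). The proof of Theorem 2 uses only (2), the product measure and subadditivity. Since Lemma 1 holds on any probability space, the dimension plays no role, and the rearrangement and isomorphism steps of [4] both disappear.

Two other short routes to the bound $\mathbb P(R\le\alpha)\le2\alpha$, where $R=r_C(\mathbf X)$ and $\alpha=\frac12-a$, are available from the literature.

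(i) The test-function argument of [3] specializes to

$$
\alpha\,\mathbb P(R\le\alpha)\le\mathbb E(2\alpha-R)_+\le\mathbb E(2\alpha-Y)_+=2\alpha^2 .
$$

It needs the right test function for each level $\alpha$, Markov's inequality, the conditional Jensen inequality, the value of an integral, and a limit for $\alpha=0$.

(ii) The inequality of Lemma 1 is also a case of the bathtub principle [7, Theorem 1.14]. On that route one shows that $\{Y\le t\}$ minimizes $\mathbb E(Y\mathbf 1_E)$ among events of probability $t$, and then computes the minimum.

These arguments are brief too, and the saving over them lies in the ingredients rather than in the number of lines. Both use the solution of the extremal problem as an input. The covering argument has no auxiliary function or threshold to choose, no integral to evaluate and no limiting case. Its constant $2$ is the number of orderings of two observations.

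**Remark 7** ($L^p$-deviation). The other sharp bound on the deviation of $r_C$ from $\frac12$ is [4, Theorem 5]. Its original proof is already immediate, and we recall it only for completeness. For $p\in[1,\infty)$, Jensen's inequality gives

$$
\mathbb E\left|r_C(\mathbf X)-\tfrac12\right|^p\le\mathbb E\left|Y-\tfrac12\right|^p=\frac{2^{-p}}{p+1},
$$

with equality for $Y=X_1$.

## 4. Quantile Regression

In [4], the average of $Q_C^\tau$ is bounded by a separate argument, which estimates the measure of every superlevel set and integrates the estimates. Since the event in Lemma 1 need not be determined by $\mathbf X$, the lemma applies here as well.

**Theorem 8** ([4, Theorem 19]). *Let $d\ge2$, let $A$ be a $(d-1)$-dimensional copula and let $\tau\in(0,1]$. Then every $C\in\mathcal C^d_A$ satisfies*

$$
\frac\tau2\le\int_{\mathbb I^{d-1}}Q^\tau_C\,\mathrm d\mu_A\le\frac{1+\tau}2,
$$

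*and neither bound can be improved within $\mathcal C^d_A$.*

*Proof.* Denote the integral by $q$. Take $\mathbf X\sim A$ and an independent variable $U$, uniform on $(0,1)$, and put $Y:=Q^U_C(\mathbf X)$. Since

$$
\{Y\le y\}=\{U\le K_C(\mathbf X,[0,y])\}\qquad(y\in\mathbb I),
$$

$Y$ is a random variable with $(\mathbf X,Y)\sim C$. In particular, $Y$ is uniform. By monotonicity of quantiles, $Y\le Q^\tau_C(\mathbf X)$ on $\{U\le\tau\}$ and $Y\ge Q^\tau_C(\mathbf X)$ on $\{U>\tau\}$. Lemma 1 and the independence of $U$ and $\mathbf X$ therefore give

$$
\tau^2\le2\,\mathbb E\big(Y\mathbf 1_{\{U\le\tau\}}\big)\le2\tau q,
$$

$$
(1-\tau)^2\le2\,\mathbb E\big((1-Y)\mathbf 1_{\{U>\tau\}}\big)\le2(1-\tau)(1-q).
$$

The first line is the lower bound. The second is the upper bound if $\tau<1$, and for $\tau=1$ the upper bound is trivial.

For sharpness we use the copulas from the proof in [4]. For $s\in(0,1]$, consider the kernel

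$$
K(\mathbf x,\cdot)=s\,\delta_{sx_1}+(1-s)\,\delta_{s+(1-s)x_1},
$$

where $\delta_z$ is the unit mass at $z$. Integrated against $\mu_A$, its two terms give Lebesgue measure on $[0,s]$ and on $[s,1]$, so it is the kernel of some $C\in\mathcal C^d_A$. For $s=\tau$ we have $Q^\tau_C(\mathbf x)=\tau x_1$ and $q=\frac\tau2$. For $s<\tau$ we have $Q^\tau_C(\mathbf x)=s+(1-s)x_1$ and $q=\frac{1+s}2$, which tends to $\frac{1+\tau}2$ as $s\uparrow\tau$. ∎
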